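# A Short Validity Proof for Isomorphism Pruning and Orbit Setting in Binary ILP

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Margot's theorem that isomorphism pruning with a ranked branching rule is valid for 0-1 integer linear programs with permutation symmetries, and that it remains valid when combined with strict setting algorithms and orbit setting. The proof follows a single path of the enumeration tree. Along this path, the variables fixed to 1 force all other fixed and set values in every optimal solution. The setting algorithm must still be strict, but it no longer has to work under symmetry.

**Key words.** Branch-and-cut – isomorphism pruning – orbit setting – symmetry

## 1. Introduction

When a group of permutations of the variables preserves the solutions of an integer linear program (ILP) and their values, a branch-and-cut algorithm meets many copies of the same subproblem. Discarding copies saves time, but needs justification. A rule that discards an optimal solution counts on an equivalent one being kept elsewhere, and two rules may disagree about which one to keep.

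In [9], extending [8], Margot described two such rules for 0-1 problems. *Isomorphism pruning* discards a node unless its set of variables fixed to 1 is lexicographically minimum in its orbit, for an order built during the enumeration. *Orbit setting* copies values of variables along the orbits of the stabilizer of that set.

The main theorem of [9], its Lemma 3, identifies the nodes that survive the pruning and shows that the optimal value is preserved. Its proof compares the orders obtained at different times, shows that initial segments of a minimum set are minimum, and locates a minimum optimal solution in the unpruned tree. The extension to orbit setting takes a second lexicographic argument and an induction that replays the setting algorithm on permuted subproblems. For this replay, the setting algorithm is assumed to *work under symmetry*, that is, to make permuted deductions on permuted inputs.

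Ostrowski [11] later removed the restriction on the branching rule; see also [10,12,13] for related setting rules. Van Doornmalen and Hojny [4] gave a unified treatment. They attach lexicographic constraints to each node, prove that these keep one solution of each orbit, and show in separate lemmas that pruning and orbital fixing follow from them. Other reductions are required to be compatible with the symmetry. The proof system of [3] also rests on a lexicographic order defined from the tree.

The proof given here walks down from the root, fixing the branching variable to 1 whenever some optimal solution permits it. A variable is then fixed to 0 only when this loses no optimal solution of the current node. Hence the optimal solutions at a node of the walk are *all* the optimal solutions containing its variables fixed to 1. Each pruning or setting rule is checked against this invariant in a line or two. The lexicographic order is needed only to translate Margot's test into an inclusion of sets. The lemma on initial segments, the choice of a minimum solution and the replay all disappear, and no system of constraints takes their place.

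Several ingredients are known. Excluding the images of refuted partial assignments comes from constraint programming [1,5,6,7], and the nogoods used below, made of positive decisions only, are those of Puget [14]. That such methods keep the leftmost solution is a familiar idea (see [10,14]), and the walk ends at that solution. Rule (S2) below adapts Lemmas 4 and 5 of [9] and is close to symmetry propagation for satisfiability [2]. Our contribution is the invariant and its use to prove all the rules valid together.

Section 2 gives the notation. Section 3 proves all three parts of Margot's theorem. Section 4 adds strict setting and orbit setting, and recovers the results of Section 4 of [9]. The group algorithms and computations of [9] are not discussed.

## 2. Preliminaries

We mostly keep the notation of [9]. Let $I^n=\{1,\ldots,n\}$ and consider the ILP

$$\min\{c^Tx \mid Ax\ge b,\ x\in\{0,1\}^n\}. \tag{1}$$

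A subset of $I^n$ is identified with its characteristic vector, and $J\cup i$ stands for $J\cup\{i\}$. An *optimal solution* always means an optimal solution of (1), not of a subproblem.

Let $G$ be any group of permutations of $I^n$ that maps feasible solutions of (1) to feasible solutions of the same value. For a subgroup $H$ of $G$, put $orb(J,H)=\{g(J)\mid g\in H\}$ and $stab(J,H)=\{g\in H\mid g(J)=J\}$.

Let $a$ be a node of the enumeration tree and let $k\in\{0,1\}$. The variables *fixed* to $k$ by branching form the set $F_k^a$, and those *set* to $k$ for other reasons form $S_k^a$. We write

$$V_k^a=F_k^a\cup S_k^a,\qquad N^a=I^n-(F_0^a\cup F_1^a).$$

The subproblem $\mathrm{ILP}^a$ is (1) with the constraints $x_i=k$ for $i\in V_k^a$, $k=0,1$. It is infeasible if some variable receives both values.

Branching on $f\in N^a$ creates two sons. The *$k$-son* inherits all fixed and set values of $a$ and has $x_f$ fixed to $k$. The sets of $a$ do not change after the branching. Every node counts as one of its own ancestors. A set $J$ *agrees with* $a$ if $F_1^a\subseteq J$ and $J\cap F_0^a=\emptyset$.

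## 3. Isomorphism Pruning

We first recall the *ranked branching rule*. It maintains a global *rank vector* $R$, whose entries are initially $n+1$. At node $a$ it branches on a variable of minimum rank in $N^a$. If that rank is $n+1$, it is replaced by the smallest positive integer not yet used as a rank.

Only one property of this rule is needed. If $i_1,\ldots,i_p$ are the successive branching variables on the path to $a$, then at all times from the creation of $a$ onward,

$$R[i_t]=t\quad (t=1,\ldots,p),\qquad R[j]>p\quad (j\in N^a). \tag{2}$$

This follows by induction on $p$. At $a$, the rule either selects the variable of rank $p+1$ or assigns that rank for the first time, and an assigned rank never changes.

For sets of equal size, write $J\prec K$ if the sorted list of ranks of $J$ is lexicographically strictly smaller than that of $K$. A set $J$ is a *representative* with respect to $R$ if no $K\in orb(J,G)$ satisfies $K\prec J$. *Isomorphism pruning* discards node $a$ if $F_1^a$ is not a representative with respect to the rank vector current when $a$ is processed.

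This test can be stated without ranks. A *nogood* of $a$ is a set $F_1^d\cup i$, where $d$ is an ancestor of $a$ and $i\in F_0^d$. A set $J$ is *blocked* at $a$ if some set in $orb(J,G)$ contains a nogood of $a$. Supersets of blocked sets are blocked.

**Lemma 1.** *Let $R$ satisfy (2) for node $a$. Then, with respect to $R$:*

*(i) a set that agrees with $a$ and is blocked at $a$ is not a representative;*

*(ii) if $F_1^a$ is not blocked at $a$, it is the unique representative of its orbit;*

*(iii) if $f$ has minimum rank in $N^a$ and $F_1^a\cup f$ is not blocked at $a$, then $F_1^a\cup f$ is a representative.*

*Proof.* Suppose that $J$ agrees with $a$ and that $K\in orb(J,G)$ does not. Let $i$ be the first branching variable on the path to $a$ on which they differ. By (2), the set containing $i$ is the smaller one.

If $J$ is blocked, take $K$ containing a nogood $F_1^d\cup j$. Among the variables fixed at $d$, the set $J$ contains exactly $F_1^d$, while $K$ contains a proper superset of $F_1^d$. So $i\in K$ and $K\prec J$, proving (i).

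If $J$ is not blocked, then $i\in J$, as otherwise $K$ would contain the nogood created when $i$ was fixed to 0. So $J\prec K$ for every $K$ in the orbit that does not agree with $a$. This proves (ii), since $F_1^a$ is the only set of its size that agrees with $a$. It also proves (iii), since the sets of size $|F_1^a|+1$ that agree with $a$ are the sets $F_1^a\cup f'$ with $f'\in N^a$, and $R[f']\ge R[f]$. □

By (i) and (ii), node $a$ is pruned by isomorphism exactly when $F_1^a$ is blocked at $a$. Part (iii) is used only in Section 4.

We now come to the invariant. Call a node $a$ *safe* if

- (a) some optimal solution contains $F_1^a$, and
- (b) for each ancestor $d$ of $a$, every optimal solution containing $F_1^d$ is feasible for $\mathrm{ILP}^d$.

Taking $d=a$ shows that some optimal solution is feasible at a safe node. If (1) is feasible, the root is safe when it is created.

**Lemma 2.** *Let $a$ be a safe node. Then:*

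*(i) no subset of an optimal solution is blocked at $a$; in particular, $F_1^a$ is not;*

*(ii) for any branching variable $f$, one son of $a$ is safe when it is created.*

*Proof.* (i): Otherwise, as $G$ maps optimal solutions to optimal solutions, some optimal solution contains a nogood $F_1^d\cup i$. It contains $F_1^d$ and violates the constraint $x_i=0$ of $\mathrm{ILP}^d$, contradicting (b).

(ii): If some optimal solution contains $F_1^a\cup f$, the 1-son is safe. Otherwise every optimal solution containing $F_1^a$ has $x_f=0$, and the 0-son is safe. □

Let $\mathcal B$ use a ranked branching rule and isomorphism pruning, with any enumeration strategy. It sets no variables, and it branches until all variables are fixed, unless the node is pruned by isomorphism or has an infeasible linear relaxation. Let $\mathcal B'$ be the same algorithm without isomorphism pruning. It first treats the nodes kept by $\mathcal B$ as $\mathcal B$ does, and then the remaining nodes in any order. Let $\mathcal T\subseteq\mathcal T'$ be their trees of unpruned nodes.

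**Theorem 1** (Margot [9], Lemma 3). *Let $R$ be the final rank vector of $\mathcal B$. Then:*

*(i) for $a\in\mathcal T'-\mathcal T$, the set $F_1^a$ is not a representative with respect to $R$;*

*(ii) for $a\in\mathcal T$, the set $F_1^a$ is the unique representative of its orbit with respect to $R$;*

*(iii) the optimal values returned by $\mathcal B$ and $\mathcal B'$ are equal.*

*Proof.* The vector $R$ satisfies (2) for every node created by $\mathcal B$.

(i): Some ancestor $d$ of $a$ was pruned by isomorphism in $\mathcal B$. The set $F_1^a$ agrees with $d$ and contains $F_1^d$, which is blocked at $d$. Apply Lemma 1 (i) at $d$.

(ii): As $a$ was not pruned, $F_1^a$ is not blocked at $a$. Apply Lemma 1 (ii).

(iii): If (1) is infeasible, neither algorithm finds a solution. Otherwise, Lemma 2 gives a path of safe nodes, none of them pruned, from the root to a node $a$ where all variables are fixed. Then $F_1^a$ is an optimal solution, and $a\in\mathcal T\subseteq\mathcal T'$. □

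*Remark 1.* The same argument gives Ostrowski's extension [11] to arbitrary branching rules. Prune a node $a$ exactly when its relaxation is infeasible or $F_1^a$ is blocked at $a$. Then each orbit of feasible solutions appears at exactly one unpruned node of depth $n$.

For existence, read "member of the orbit" for "optimal solution" in (a), (b) and Lemma 2. For uniqueness, let the paths to two such nodes $a$ and $a'$ separate at a branching on $i$, with $a$ below the 0-son $d$. Then $F_1^{a'}$ lies in the orbit of $F_1^a$ and contains the nogood $F_1^d\cup i$ of $a$, so $a$ would have been pruned. □

## 4. Setting Variables

This section shows that the setting rules of [9] keep a safe node safe. Let $z^*$ be the value of the best feasible solution found so far, with $z^*=+\infty$ if there is none. We allow three operations at a node $a$.

- **(S1)** Set $x_i$ to $k$ if $x_i=k$ in every optimal solution that has value less than $z^*$ and is feasible for $\mathrm{ILP}^a$.
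- **(S2)** Set $x_{g(i)}$ to $k$ if $d$ is an ancestor of $a$, $i\in V_k^d$, and $g\in G$ satisfies $g(F_1^d)\subseteq V_1^a$.
- **(S3)** Set $x_f$ to 0 if $F_1^a\cup f$ is blocked at $a$.

A *strict setting algorithm* [9] is a procedure performing only settings of type (S1). Reduced cost fixing and setting by strong branching are examples. We make no assumption on which of these settings the procedure finds.

We also allow two reasons for pruning $a$.

- **(P1)** No optimal solution of value less than $z^*$ is feasible for $\mathrm{ILP}^a$.
- **(P2)** $F_1^a$ is blocked at $a$.

Condition (P1) covers pruning by infeasibility, by bound, and by integrality once $z^*$ is updated. Cutting planes valid for $\mathrm{ILP}^a$ may be used to establish (S1) or (P1).

**Theorem 2.** *Let ILP (1) be feasible. Consider a branch-and-cut that processes its nodes in any order. At each node $a$ it performs a finite sequence of operations (S1)–(S3). It then prunes $a$ by (P1) or (P2), or branches on any variable in $N^a$, or, if $N^a=\emptyset$, records $F_1^a$ when this set is feasible. This algorithm finds an optimal solution.*

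*Proof.* Suppose not. Then every optimal solution has value less than $z^*$ throughout the run.

We claim that a setting at a safe node $a$ leaves it safe. Only condition (b) for $d=a$ is affected. So let $X$ be an optimal solution containing $F_1^a$. It is feasible for $\mathrm{ILP}^a$ before the setting, and we check that it satisfies the new constraint.

- For (S1), this is the definition.
- For (S2), we have $g(F_1^d)\subseteq V_1^a\subseteq X$. The optimal solution $g^{-1}(X)$ thus contains $F_1^d$, so by (b) it has $x_i=k$. Hence $X$ has $x_{g(i)}=k$.
- For (S3), Lemma 2 (i) gives $f\notin X$.

This proves the claim. A safe node is not pruned by (P1), as some optimal solution is feasible there, nor by (P2), by Lemma 2 (i). By Lemma 2 (ii), the algorithm therefore reaches a safe node where all variables are fixed. There it records an optimal solution, a contradiction. □

The *orbit setting* of [9] at node $a$ repeats the following steps, where $H=stab(F_1^a,G)$.

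1. For $k=0,1$ and $i\in V_k^a$, set all variables in $orb(i,H)$ to $k$.
2. Run a strict setting algorithm.
3. Take the variable $f$ that the ranked branching rule would select. If $F_1^a\cup f$ is not a representative for the current rank vector, set all variables in $orb(f,H)$ to 0.

**Corollary 1.** *A branch-and-cut for ILP (1) using a ranked branching rule, isomorphism pruning and orbit setting returns the optimal value, for any strict setting algorithm.*

*Proof.* Isomorphism pruning is (P2). Step 1 is (S2) with $d=a$, and Step 2 is (S1). By Lemma 1 (iii), Step 3 is (S3) followed by (S2) with $d=a$. Theorem 2 applies if (1) is feasible, and otherwise no solution is found. □

This contains Corollaries 1 and 2 of [9], which justify Step 1. The additional settings in Remark 2 of [9] are also instances of (S2).

For completeness, we derive Lemmas 4 and 5 of [9], although they were not needed above. The second draws on settings already made at another node, and we make this timing explicit.

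**Corollary 2.** *Consider a branch-and-cut using a ranked branching rule and isomorphism pruning, whose settings are all of type (S1). Let $\ell$ be a feasible unpruned node of depth $n$, let $a$ be an ancestor of $\ell$, let $X=F_1^\ell$, and let $g\in G$.*

*(i) If $d$ is an ancestor of $a$ and $g(F_1^d)\subseteq V_1^a$, then $X$ has $x_{g(i)}=0$ for all $i\in F_0^d$.*

*(ii) Let $d$ be any node processed no later than $a$, with $g(F_k^d)\subseteq V_k^a$ for $k=0,1$. If $X$ is optimal and better than the value $z^*$ at $a$, then $X$ has $x_{g(i)}=k$ for all $i\in S_k^d$, $k=0,1$.*

*Proof.* Note that $X$ is feasible for $\mathrm{ILP}^a$.

(i): Otherwise $g^{-1}(X)$ contains the nogood $F_1^d\cup i$ of $\ell$, and $\ell$ would have been pruned.

(ii): The solution $g^{-1}(X)$ agrees with $d$, so no branching on the path to $d$ cuts it off. It is optimal and better than all values of $z^*$ used on that path, so no strict setting cuts it off either. It is thus feasible for $\mathrm{ILP}^d$. □

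*Remark 2.* Part (ii) does not extend to variables that were themselves set by symmetry. Minimize $-x_1-x_2$ subject to $x_1+x_2\le 1$, let $g$ exchange the two variables, and branch on $x_1$. Process the 0-son $d$ first, where orbit setting gives $x_2=0$. At the node $a$ with $F_1^a=\{1\}$ and $F_0^a=\{2\}$, we have $g(F_k^d)\subseteq V_k^a$ for $k=0,1$. Copying the setting through $g$ would give $x_1=0$ at $a$ and remove the last optimal solution from the tree. When $d$ is an ancestor of $a$, as in (S2), Theorem 2 shows that a value may be copied whichever of the operations produced it. □
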